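# Tuning DropGNN: Accuracy Can Follow Almost Any Curve in the Dropout Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

A Dropout Graph Neural Network (DropGNN) runs a GNN several times, deleting each node with probability $p$ in each run. We ask how its ability to separate two neighborhoods of size $\gamma$ can depend on $p$, and how many values of $p$ one has to try. On any closed subinterval of $(0,\frac12)$, the best single-run accuracy is an $O(\sqrt\gamma)$-Lipschitz function of $p$. We prove that this is essentially the only constraint: every accuracy curve with Lipschitz constant $\gamma^{1/2-\delta}$ is approximately realized by some pair, at all depths $d\ge3$ simultaneously. We give a fixed list of $\widetilde O(\sqrt\gamma)$ rates that contains a near-optimal rate for every pair separable in polynomially many runs. Conversely, any list of $k$ rates needs $\Omega(\exp(c\gamma/(k^2\log\gamma)))$ runs on some pair that one run at the right rate separates. Even a tuner that inspects the input and changes the rate after every run can need $\gamma^{1/2-\delta}$ runs.

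## 1 Introduction

Message passing GNNs cannot distinguish neighborhoods that the Weisfeiler-Leman (WL) test considers equal. The DropGNNs of Papp, Martinkus, Faber and Wattenhofer [1] overcome this limit by observing several randomly damaged copies of the input. Their cost is the number of runs, and their main hyperparameter is the dropout probability, or *rate*, $p$.

For a neighborhood of $\gamma$ nodes, Papp et al. recommend $p=\frac1{1+\gamma}$, which makes each single-node dropout as likely as possible. They also plot accuracy against $p$ on three datasets and find a broad plateau. This shape has a plausible explanation: very small rates break no symmetries, and very large rates destroy the graph. One might therefore expect a coarse search to find a good rate in general.

In this paper, we ask which shapes such a curve can have, and what it costs not to know the best rate. We find that almost any shape is possible. Dropouts can both expose and erase information, and a graph can combine these two effects according to any linear secret sharing scheme.

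**Our contributions.** We first show that about $\sqrt\gamma$ rates are sufficient and necessary for tuning a DropGNN. For pairs that are separable in constantly many runs, our bounds are $O(\sqrt\gamma)$ and $\Omega(\sqrt{\gamma/\log\gamma})$. In particular, every rule that selects $p$ from $\gamma$ can be worse than the best rate by a factor of $2^{\Omega(\gamma/\log\gamma)}$ runs.

We then characterize the possible accuracy curves, up to a factor $\gamma^{o(1)}$ in their Lipschitz constant, and show that adaptive tuning does not improve the exponent $\frac12$. Our lower bounds hold for any number of layers. They extend to graphs without features, and to the feature-zeroing implementation used in the experiments of [1].

## 2 Related Work

The expressiveness of GNNs that delete or mark a bounded number of nodes is studied in [1, 3, 4]. Random node features give universality on graphs of bounded size [5]. Qian et al. [6] show that uniformly random removals can be much less effective than learned ones. These works do not compare different rates on the same pair of inputs.

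Exponential lower bounds are known at a fixed noise level. McGregor and Sengupta [7] prove that distinguishing two $n$-node graphs from random induced subgraphs at rate $\frac12$ can require $2^{\Omega(n)}$ samples. Their observer sees the entire surviving graph, so in that model a smaller rate is always at least as good.

The closest work is that of Nerem et al. [8] on GNNs with $q$ random colors. They connect many $2C_3$ and $C_6$ blocks by the parity gadgets of Cai, Fürer and Immerman (CFI) [9]. A trial then succeeds only if it breaks the symmetry in every pair of blocks, which gives a lower bound of $\exp(\Omega(n/q^{10}))$ trials. We use the same two ingredients. In our terminology, their construction is an AND of rising shares. We realize arbitrary linear schemes with both rising and falling shares, using gadgets that survive deletions. This gives narrow windows of good rates and arbitrary curves, and we complement it with nearly matching upper bounds.

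Our coding tools also have predecessors. Linear secret sharing and its AND and OR compositions are classical [10, 11]. Lemma 4 is a variant of the linear-size constructions in [13, 14]. Secrets with different decoding thresholds appear in [15], where the object of study is the capacity region. We instead need almost $\sqrt m$ distinct thresholds in a circuit of size $m$. Our recursion for this borrows the successive decoding analysis of polar codes [16, 17].

## 3 DropGNNs at different rates

### 3.1 About DropGNNs

A *neighborhood of size $\gamma$* is a graph with node features, consisting of a root $u$ and $\gamma$ further nodes. In a run, each of these $\gamma$ nodes is deleted independently with probability $p$. We count only runs in which $u$ survives, since $u$ computes no embedding in the others.

The round-$0$ *color* of a surviving node is its feature. Its round-$(j+1)$ color consists of its round-$j$ color and the multiset of round-$j$ colors of its surviving neighbors. Two graphs are *WL-equivalent* if they have the same multiset of colors in every round. The embedding of $u$ after $d$ layers is a function of its round-$d$ color, and this function can be made injective [2].

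Fix two neighborhoods, and let $P$ and $Q$ be the two distributions of the round-$d$ color of $u$ at rate $p$. The *advantage* is the total variation distance
$$a_d(p)=\mathrm{TV}(P,Q).$$
When both inputs are equally likely, the best single-run accuracy is $\frac12+\frac12a_d(p)$. Let $r_d(p)$ be the least number of runs that allows accuracy $\frac34$, that is, the least $r$ with $\mathrm{TV}(P^{\otimes r},Q^{\otimes r})\ge\frac12$. We write $r_d^*=\min_p r_d(p)$. Note that $r_d(p)\ge1/(2a_d(p))$.

As in the theoretical analysis of [1], we consider the embedding of one node and do not restrict the width of the network. The optimal test is then a DropGNN: it transforms each color into a suitably capped log-likelihood ratio and applies `sum` run aggregation.

### 3.2 Idea and motivation

We treat the identity of the input as a secret bit and split it into shares. Each share is stored in a small gadget, which a run either reads exactly or fails to read at all. *Rising* shares become easier to read as $p$ grows, and *falling* shares become harder to read. A CFI-type frame lets $u$ combine the shares that were read, and reveals nothing else about the secret.

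Suppose that recovering the secret requires both many rising shares and many falling shares. The first requirement bounds $p$ from below, and the second bounds it from above. Choosing the two bounds close together leaves a narrow window of good rates. The main technical step is to fit almost $\sqrt\gamma$ such windows into one graph of size $\gamma$, although a single window of this width already needs almost $\gamma$ nodes.

### 3.3 Motivational examples

**Example 1.** Let $u$ have a single neighbor, with feature $0$ in one graph and $1$ in the other. Then $a_d(p)=1-p$ for $d\ge1$. This is our falling gadget.

**Example 2.** Join $u$ to all nodes of two triangles in one graph, and to all nodes of a $6$-cycle in the other. Label the nodes $1,2,3$ periodically around each cycle. This is a labeled version of a pair from [1]. For $d\geq3$, a run identifies the graph if at least one node is dropped and every label survives. All other runs are uninformative (see Appendix B), so
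$$a_d(p)=(1-p^2)^3-(1-p)^6 .$$
This increases until $p\approx0.26$. Replacing each node by many twins extends the increasing range almost to $\frac12$. This is our rising gadget.

## 4 Theoretical analysis

Throughout, we fix $\varepsilon\in(0,\frac14)$ and $\delta\in(0,\frac12)$, and let $J=[\varepsilon,\frac12-\varepsilon]$. Constants may depend on $\varepsilon$ and $\delta$, except in Theorem 1, where they are absolute. In all our constructions, $u$ is adjacent to every other node, so the whole graph is within reach at every depth.

### 4.1 Required number of rates

We begin with a list of rates that works for all inputs.

**Theorem 1.** *For every $\gamma$ and $\bar r\ge2$, there is a list of $O(\sqrt\gamma\log^3\bar r)$ rates with the following property. For every depth $d$ and every pair of neighborhoods of size at most $\gamma$ with $r_d^*\le\bar r$, some rate $p$ in the list satisfies $r_d(p)=O(r_d^*)$.*

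The list is explicit, and it is described with the proof in Appendix A. Its spacing cannot be increased by much, because the good rates may form a very short interval.

**Theorem 2.** *There are constants $c,C>0$ such that for all large $\gamma$ and every $p_0\in J$, some pair of neighborhoods of size $\gamma$ satisfies $a_3(p_0)\ge1-\varepsilon$ and*
$$a_d(p)\le C\exp\left(-\frac{c\,\gamma\,(p-p_0)^2}{\log\gamma}\right)\qquad\text{for all } d \text{ and all } p\in[0,1].$$

We prove this in Appendices B and C. Given any $k$ rates, some $p_0\in[\frac18,\frac38]$ has distance at least $\frac1{8k}$ from all of them. Taking $\varepsilon=\frac18$ gives the following.

**Corollary 1.** *There is an absolute constant $c>0$ such that for all large $\gamma$ and every list of $k$ rates, some pair of neighborhoods of size $\gamma$ has $r_3^*=1$, but*
$$r_d(p)\ge c\exp\left(\frac{c\,\gamma}{k^2\log\gamma}\right)$$
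*for every depth $d$ and every $p$ in the list.*

Hence a constant overhead in runs requires $\Omega(\sqrt{\gamma/\log\gamma})$ rates, and even a polynomial overhead requires $\Omega(\sqrt\gamma/\log\gamma)$.

### 4.2 Possible accuracy curves

Nearby rates produce similar dropouts, which gives one simple constraint.

**Lemma 1.** *For every pair of neighborhoods of size at most $\gamma$,*
$$|a_d(p)-a_d(p')|\le2\sqrt\gamma\,\left|\arcsin\sqrt p-\arcsin\sqrt{p'}\right|.$$

Thus $a_d$ is $O(\sqrt\gamma)$-Lipschitz on $J$. Our main result is an approximate converse.

**Theorem 3.** *For all large $\gamma$ and every $f:J\to[0,1]$ with Lipschitz constant at most $\gamma^{1/2-\delta}$, some pair of neighborhoods of size $\gamma$ satisfies*
$$|a_d(p)-f(p)|\le\varepsilon\qquad\text{for all } d\ge3 \text{ and all } p\in J.$$

In particular, every continuous function $J\to[0,1]$ is a uniform limit of advantage curves. The accuracy on a single pair can also alternate between nearly perfect and nearly random $\gamma^{1/2-o(1)}$ times.

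### 4.3 Adaptive tuning

One might hope that the first few runs reveal enough about the input to locate a good rate. An *adaptive tuner* is any randomized procedure that selects the rate and depth of each run from the colors of $u$ in all earlier runs.

**Theorem 4.** *For all large $\gamma$, there are neighborhoods $G_0,G_1,\dots,G_n$ of size $\gamma$, with $n\le\gamma$, such that:*

- *for each $j\ge1$, one run of depth $3$ at a suitable rate separates $G_0$ from $G_j$ with advantage $1-o(1)$;*
- *every adaptive tuner with at most $\gamma^{1/2-\delta}$ runs has advantage $o(1)$ in separating $G_0$ from $G_j$, for an unknown, uniformly random $j\geq1$. This holds even if the tuner knows the family.*

The exponent $\frac12$ is optimal. For any family with the first property, we can execute $O(\log\gamma)$ runs at each of the $O(\sqrt\gamma)$ rates of Theorem 1. By Hoeffding's inequality, all $n$ pairwise tests then have error $o(1/n)$.

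Theorems 3 and 4 are proved in Appendix D. Appendix E shows that Theorems 2–4 also hold without node features, with $6$ layers in place of $3$. It also shows that they hold when dropout only zeroes the features of a node, with $4$ layers.

## 5 Conclusion

We have shown that the accuracy of a DropGNN can depend on the rate in almost any way that a Lipschitz bound permits. The worst-case price of not knowing the rate is a factor $\gamma^{1/2\pm o(1)}$ in runs. These results are asymptotic and do not contradict the plateau observed in [1]. They show that any explanation of that plateau must use properties of the data.

The factor $\sqrt{\log\gamma}$ between Theorem 1 and Corollary 1 remains open, as does the shape of the curves for $p\geq\frac12$. Our lower bounds do not cover node-dependent rates, or graph-level readouts that first aggregate the runs separately at every node.

**Societal Impact.** This work is a mathematical analysis of an existing method, and we foresee no direct societal consequences.

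## A Upper bounds

After adding isolated nodes, both neighborhoods have size exactly $\gamma$. The two colors of $u$ are then functions $X_0(S)$ and $X_1(S)$ of the dropout set $S\subseteq[\gamma]$. We use nothing else about them.

### A.1 Proof of Lemma 1

Write $p=\sin^2\theta$ and $p'=\sin^2\theta'$ with $\theta,\theta'\in[0,\frac\pi2]$. The two distributions of $S$ have Bhattacharyya coefficient $\cos^\gamma(\theta-\theta')$. Their total variation distance is therefore at most
$$\sqrt{1-\cos^{2\gamma}(\theta-\theta')}\le\sqrt\gamma\,|\theta-\theta'|.$$
The distributions of $X_0$ and $X_1$ each change by at most this amount, and the lemma follows from the triangle inequality. ∎

### A.2 Proof of Theorem 1

Let $\Delta(p)=\sum(P-Q)^2/(P+Q)\le2$, where the sum is over colors. This is within a factor $2$ of the squared Hellinger distance $\sum(\sqrt P-\sqrt Q)^2$. The standard sample complexity bound for testing two distributions thus gives $r_d(p)=\Theta(1/\Delta(p))$. Each summand has partial derivatives of absolute value at most $3$ in $P$ and $Q$, so $\Delta$ is continuous.

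Let $p_0$ maximize $\Delta$, and set $\eta=\Delta(p_0)=\Omega(1/\bar r)$. It suffices to find a listed rate with $\Delta\ge\eta/24$. Fix an integer $\Lambda=O(\log\bar r)$, depending only on $\bar r$, with $e^{-\Lambda/2}\le\eta/1000$.

**The list.** We describe a rate by its logit $\ell=\log\frac p{1-p}$. Define
$$T(\ell)=2\left(\sqrt{\gamma e^{-|\ell|}\Lambda}+\Lambda\right).$$
The list contains the rates $0$ and $1$. For each integer $j$ with $|j|\le\Lambda+\log\gamma+1$, it also contains equally spaced logits covering $[j,j+1]$, with spacing at most $1/(10\Lambda\max_{[j,j+1]}T)$. The number of rates needed is
$$O\left(\sqrt\gamma\,\Lambda^{3/2}+\Lambda^2(\Lambda+\log\gamma)\right)=O(\sqrt\gamma\log^3\bar r).$$

If $p_0\le e^{-\Lambda}/\gamma$, then $S$ is empty except with probability $e^{-\Lambda}$, so $\Delta(0)\ge\eta-12e^{-\Lambda}\ge\eta/2$. The case $1-p_0\le e^{-\Lambda}/\gamma$ is symmetric. Otherwise, the logit $\ell_0$ of $p_0$ satisfies $|\ell_0|\le\Lambda+\log\gamma$. Put $T=T(\ell_0)$, and for $x\in[-1,1]$ let $p_x$ be the rate with logit $\ell_0+x/T$. The list contains some $p_x$ with $|x|\le1/(10\Lambda)$.

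**Changing the rate.** All expectations below are taken at rate $p_0$. The variable $Y=|S|-\gamma p_0$ has variance at most $\sigma^2=\gamma e^{-|\ell_0|}$. As a sum of independent centered Bernoulli variables, it satisfies $\mathbb Ee^{zY}\le e^{z^2\sigma^2}$ for $|z|\le1$. Bernstein's tail bound gives $\Pr(|Y|>T)\le2e^{-\Lambda}$.

The distribution of $S$ at rate $p_x$ has density $e^{xY/T}/M(x)$ with respect to rate $p_0$, where $M(x)=\mathbb Ee^{xY/T}\le2$. By Cauchy-Schwarz,
$$\mathbb E\left[e^{xY/T}\,\mathbf 1_{|Y|>T}\right]\le3e^{-\Lambda/2}.\tag{1}$$

Let $\varphi=(P-Q)/(P+Q)\in[-1,1]$, computed at rate $p_0$, and define
$$A(x)=\mathbb E\left[(\varphi(X_0)-\varphi(X_1))\,e^{xY/T}\right],\qquad V(x)=\mathbb E\left[(\varphi(X_0)^2+\varphi(X_1)^2)\,e^{xY/T}\right].$$
Then $A(0)=V(0)=\eta$, and (1) gives $V(x)\le e\eta+6e^{-\Lambda/2}\le3\eta$. Cauchy-Schwarz over the colors at rate $p_x$ yields
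$$A(x)^2\le\Delta(p_x)\,M(x)\,V(x)\le6\eta\,\Delta(p_x).\tag{2}$$
Since $p_0$ is a maximizer, $|A(x)|\le\sqrt6\,\eta$ on $[-1,1]$.

**Polynomial approximation.** In the definition of $A$, discard the event $|Y|>T$ and replace the exponential by its Taylor polynomial of degree $\Lambda$. This gives a polynomial $\Pi$ of degree at most $\Lambda$ with
$$|A-\Pi|\le6e^{-\Lambda/2}+\frac{2e}{(\Lambda+1)!}\le\frac\eta{100}\qquad\text{on }[-1,1].$$
Hence $|\Pi|\le3\eta$ on $[-1,1]$. Bernstein's inequality for polynomials gives $|\Pi'(x)|\le3\eta\Lambda/\sqrt{1-x^2}\le4\eta\Lambda$ for $|x|\le\frac12$. For $|x|\le1/(10\Lambda)$, we obtain $A(x)\ge\eta-0.02\eta-0.4\eta\ge\eta/2$. Now (2) gives $\Delta(p_x)\ge\eta/24$. ∎

## B From secret sharing to neighborhoods

### B.1 Switches

A *switch* is a pair of graphs $A_0,A_1$ on the same nodes, with each dropout set classified as *open* or *closed*. To *join* two node sets means to add all edges between them.

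In the *falling switch*, $A_z$ is a single node with feature $z$. It is open if the node survives.

In the *rising switch*, $A_z$ has six classes $(j,e)$, for $j\in\{1,2,3\}$ and $e\in\mathbb F_2$. Class $(j,e)$ consists of $t$ nodes with feature $j$. For each $e$, we join $(1,e)$ to $(2,e)$, $(2,e)$ to $(3,e)$, and $(3,e)$ to $(1,e+z)$. A feature is *balanced* if its two classes have equally many survivors. The switch is open if every feature has a survivor and some feature is unbalanced.

**Lemma 2.** *Both switches have properties (i) and (ii), and the rising switch also has property (iii).*

*(i) The multiset of round-$2$ colors determines whether the switch is open. If it is, the multiset also determines $z$.*

*(ii) There is a size-preserving involution $\iota$ on the closed sets such that $A_0-S$ and $A_1-\iota(S)$ are WL-equivalent.*

*(iii) If $t=t(\varepsilon)$ is large enough, the probability $\omega(p)$ of being open has positive derivative on $[0,\frac12-\frac\varepsilon2]$.*

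*Proof.* The claims for the falling switch are immediate, so consider the rising switch.

(i) The colors show how many nodes of each feature survive. Suppose that all features survive. A node with feature other than $j$ is joined to exactly one class of feature $j$. Its number of $j$-neighbors therefore shows whether $j$ is balanced.

Let $j$ be unbalanced, and let $y,y'$ be survivors with the other two features. Among any three classes with distinct features, the number of unjoined pairs has parity $z$. Apply this to the classes of $y$ and $y'$ and the $j$-class joined to $y$. We get
$$z\equiv[\,y\not\sim y'\,]+[\,y \text{ and } y'\text{ have different numbers of }j\text{-neighbors}\,]\pmod 2.$$
If some such $y,y'$ are adjacent, the round-$2$ color of $y$ determines the right side. Otherwise, the round-$1$ colors of any such pair do.

(ii) Let $\iota$ exchange the two classes of feature $1$ if feature $2$ has no survivor, and do nothing otherwise. If some feature has no survivor, the two resulting graphs are isomorphic. If all features are balanced, then in both graphs every node is adjacent to exactly half the survivors of each other feature. Its color in every round then depends only on its feature.

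(iii) Let $\xi=p^{2t}$. The probability that a given feature is balanced is the collision probability of a binomial distribution, which by Parseval's identity is
$$\beta=\frac1\pi\int_0^\pi\left(1-4p(1-p)\sin^2\phi\right)^t d\phi.$$
We have $\omega=(1-\xi)^3-(\beta-\xi)^3$. On the given interval, $\beta\ge\frac1{t+1}$, $\xi\le4^{-t}$ and $0\le\xi'\le4t\,4^{-t}$. Moreover,
$$-\beta'\ge\frac{4t(1-2p)}\pi\int_0^\pi\sin^2\phi\,\cos^{2t-2}\phi\,d\phi=\Omega(\varepsilon t^{-1/2}).$$
Hence $\omega'\ge-3\xi'-3(\beta-\xi)^2\beta'>0$ for large $t$. ∎

We fix such a $t$. Each share will be stored in two copies of a switch. The probability that at least one copy is open is
$$\alpha_\uparrow(p)=1-(1-\omega(p))^2\qquad\text{or}\qquad\alpha_\downarrow(p)=1-p^2 .$$
Both functions take values in $(0,1)$ for $0<p<1$. By compactness, $\alpha_\uparrow'$ is bounded below by a positive constant on $[0,\frac12-\frac\varepsilon2]$.

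### B.2 Schemes

A *scheme* is a circuit of two-input XOR gates that computes a linear map $\mathrm{Enc}(s,\rho)$ over $\mathbb F_2$. We call $s$ the *secret vector*, $\rho$ the *mask*, and the output bits the *shares*. Each share is declared rising or falling. The *size* is the total number of inputs, gates and outputs.

For a set $R$ of shares, the *hidden space* is
$$N(R)=\{s:\ \mathrm{Enc}(s,\rho)|_R=0\text{ for some }\rho\}.$$
At rate $p$, let $R$ contain each share independently, with probability $\alpha_\uparrow(p)$ or $\alpha_\downarrow(p)$ according to its kind. The *visibility* of $s$ is $v_s(p)=\Pr(s\notin N(R))$.

We combine schemes in two standard ways [11], always with disjoint shares and masks. The *OR* encodes the same $s$ in both schemes, and its hidden space is the intersection of theirs. The *AND* encodes a fresh mask $\rho'$ in one scheme and $s+\rho'$ in the other, and its hidden space is the sum of theirs. For a one-bit secret, AND multiplies the visibilities, and OR multiplies their complements.

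**Lemma 3.** *For every scheme of size $m$ and every integer $L\ge1$, there are neighborhoods $G_s$, one for each secret vector, of a common size $O(mL)$, such that each pair $(G_0,G_s)$ satisfies*

- *$a_d(p)\le v_s(p)$ for all $d$ and $p$;*
- *$a_d(p)\ge v_s(p)-O(m)(1-p)^L$ for $d\ge3$ and $p\le\frac12$.*

*Proof.* Introduce a variable for each input, gate and output. Write down the equations of the circuit, together with equations that set the secret inputs to zero. Each equation says that a sum of at most three variables is zero. Restricted to the shares, the solutions form the space $W=\{\mathrm{Enc}(0,\rho)\}$.

For a vector $w$ of share values, we build a graph $G[w]$ as follows.

1. For each variable $x$ and $e\in\mathbb F_2$, create a class $(x,e)$ of $L$ nodes with features $(x,1),\dots,(x,L)$.
2. For each equation and each satisfying assignment $\pi$ of its variables, create $L$ nodes whose feature names the equation. Join them to the class $(x,\pi_x)$ for each variable $x$ of the equation.
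3. For each share $i$ and $e\in\mathbb F_2$, create a copy of $A_{e+w_i}$ from the appropriate switch, with its features tagged by $i$. Join it to the class $(i,e)$ of that share's variable.
4. Join $u$ to all other nodes.

Features from different steps are distinct. We set $G_s=G[\mathrm{Enc}(s,0)]$. In a run, let $R$ be the set of shares with at least one open copy. It has the distribution used to define $v_s$.

Adding a solution of the system to all indices $e$ and $\pi$ gives an isomorphism $G[w]\to G[w+w']$, where $w'\in W$ is the restriction of that solution to the shares. This isomorphism preserves $R$.

**Upper bound.** We first observe that replacing the surviving part of each switch copy by a WL-equivalent graph leaves the colors of all nodes outside the copies unchanged. The reason is that the outside neighbors of a node in a copy depend only on the copy and the node's feature. By induction on $j$, we then have two facts. First, outside nodes have the same round-$j$ colors before and after the replacement. Second, the round-$j$ color of a node in a given copy is the same function, before and after, of its round-$j$ color computed within the copy alone.

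Now fix $R_0$ with $s\in N(R_0)$. Then $G_s\cong G[w]$ for some $w$ that vanishes on $R_0$. On the event $R=R_0$, the graphs $G[w]$ and $G_0$ differ only in closed copies. Applying $\iota$ in each differing copy gives a probability-preserving bijection between their dropout sets with $R=R_0$. By Lemma 2(ii) and the observation above, it preserves the color of $u$. Summing over all such $R_0$, the two color distributions have common mass at least $1-v_s(p)$.

**Lower bound.** The round-$3$ color of $u$ determines the multiset of round-$2$ colors of all other survivors. Suppose that every equation has a surviving node, and that for every variable $x$, some feature $(x,j)$ occurs exactly once among the survivors. For $p\le\frac12$, this fails with probability at most
$$O(m)\left(p^L+(1-2p(1-p))^L\right)\le O(m)(1-p)^L.$$

Call the unique survivor with the least such $j$ the *marker* of $x$, and let $(x,g_x)$ be its class. The root does not know $g$. However, for any node joined to a class $(x,e)$, it can read $e+g_x$ by checking whether that node is adjacent to the marker.

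A surviving equation node thus reveals $\sum_x(\pi_x+g_x)=\sum_xg_x$, summed over the variables of the equation. The root computes any vector $g'$ with these same sums. Then $g+g'$ is a solution of the system.

The root can also separate the two copies of share $i$ by the value $e+g_i$, and recover their internal round-$2$ colors. By Lemma 2(i), it learns $R$, and it learns $e+w_i$ for each open copy. Hence it knows $w_i+g_i+g_i'$ for all $i\in R$. This vector lies in $W|_R$ exactly when $w|_R$ does. That is always the case in $G_0$, and in $G_s$ it is the case exactly when $s\in N(R)$. Testing this membership gives the stated advantage. ∎

We always take $L=O(\log\gamma)$ large enough to make the error term $o(1)$ on $J$. To reach size exactly $\gamma$, we add leaves with a new feature at $u$, which affects neither bound.

## C A single window

### C.1 Threshold encoders

An *encoder* with parameters $(B,\tau,F)$ is a linear map $y(s,\rho)$ from $\mathbb F_2^F\times\mathbb F_2^\tau$ to $\mathbb F_2^B$. A set $R\subseteq[B]$ is *light* if $\rho\mapsto y(0,\rho)|_R$ is surjective, and *heavy* if $(s,\rho)\mapsto y(s,\rho)|_R$ is injective. The hidden space is $\mathbb F_2^F$ for light sets and $\{0\}$ for heavy sets.

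**Lemma 4.** *Whenever $\tau+F\le B$, there is an encoder of size $O(B)$ with the following property for every $j\ge0$. At most a $14\cdot2^{-j/2}$ fraction of the sets of size $\tau-j$ are not light, and at most the same fraction of the sets of size $\tau+F+j$ are not heavy.*

*Proof.* We use two known facts. First, there is a constant $\delta_0>0$ such that for every $B$, some XOR circuit of size $O(B)$ computes a linear map $E:\mathbb F_2^B\to\mathbb F_2^n$, with $B\le n=O(B)$, that sends every nonzero vector to a vector of weight at least $\delta_0n$ [12]. Second, transposing a linear map changes its circuit size by at most a constant factor [18].

Let $M=\sum_{i=1}^kE^{\mathsf T}D_i\Pi_iE$, with independent uniformly random diagonal matrices $D_i$ and permutation matrices $\Pi_i$. Fix nonzero $x,z\in\mathbb F_2^B$. Given the permutations, $z^{\mathsf T}Mx$ is a uniform bit unless the support of $Ez$ misses that of every $\Pi_iEx$. This has probability at most $(1-\delta_0)^{\delta_0nk}\le2^{-B}$ for a large constant $k$. Therefore
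$$\left|\mathbb E(-1)^{z^{\mathsf T}Mx}\right|\le2^{-B}.$$
Averaging over $x$ in a coordinate subspace shows that $z^{\mathsf T}M$ vanishes on any $\kappa$ given coordinates with probability at most $2^{-\kappa}+2^{-B}\le2^{1-\kappa}$. The same holds for $Mx$.

Use $\tau$ columns of $M$ for $\rho$ and $F$ other columns for $s$. By a union bound, a fixed set $R$ fails to be light with probability at most $2^{|R|+1-\tau}$. It fails to be heavy with probability at most $2^{\tau+F+1-|R|}$.

Each of the two fractions in the lemma thus has expectation at most $2^{1-j}$. Multiply them by $2^{j/2}$ and sum over all $j$. The expected total is below $14$, so some $M$ satisfies all the bounds. ∎

Suppose that $R$ contains each index independently with probability $\alpha$, and let $\lambda\ge0$. Hoeffding's inequality for a deviation of $\lambda/2$, combined with Lemma 4, gives
$$\begin{aligned}\alpha B\le\tau-\lambda&\ \Longrightarrow\ \Pr(R\text{ is not light})\le15e^{-\lambda^2/(6B)},\\ \alpha B\ge\tau+F+\lambda&\ \Longrightarrow\ \Pr(R\text{ is not heavy})\le15e^{-\lambda^2/(6B)}.\end{aligned}\tag{3}$$
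Here we used $e^{-\lambda^2/(2B)}+14\cdot2^{-\lambda/4}\le15e^{-\lambda^2/(6B)}$, which holds for $\lambda\le B$.

### C.2 Proof of Theorem 2

Take two encoders with $F=1$, one with rising shares and one with falling shares. For the respective function $\alpha$, set $\tau=\lfloor B\alpha(p_0)-C_0\sqrt B\rfloor$. Let $v$ be the visibility of the secret $1$ in their AND. By (3), a large constant $C_0$ ensures $v(p_0)\ge1-\varepsilon/2$.

Let $x=|p-p_0|$. For a constant $\kappa>0$, we have $\alpha_\uparrow(p)\le\alpha_\uparrow(p_0)-\kappa x$ when $p<p_0$, and $\alpha_\downarrow(p)\le\alpha_\downarrow(p_0)-\kappa x$ when $p>p_0$. The secret is hidden as soon as either encoder has a light set. If $\kappa xB\ge2(C_0\sqrt B+1)$, then (3) gives
$$v(p)\le15e^{-\kappa^2x^2B/24}.$$
Otherwise $x^2B=O(1)$, and the same bound holds with a larger leading constant. The scheme has size $O(B)$, so Lemma 3 with $B=\Theta(\gamma/\log\gamma)$ completes the proof. ∎

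## D Many windows in one graph

### D.1 A ladder of thresholds

Fix an integer $K\ge1$ and let $b$ be a large integer. Constants in this subsection may depend on $K$. We set
$$B=b^2,\qquad\Lambda=\lceil\log b\rceil,\qquad F=\lfloor b/\Lambda^2\rfloor,\qquad h=\Lambda b^{-K}.$$
Let $p_\emptyset$ be within $O(1/\Lambda)$ of $J$. To each word $\mathbf i=(i_1,\dots,i_l)$ over $\{0,\dots,F-1\}$, we assign the rate
$$p_{\mathbf i}=p_\emptyset+\Lambda\sum_{j=1}^li_jb^{-j}.$$
For words of length $l$, these rates increase in lexicographic order, with gaps of at least $\Lambda b^{-l}$. Any extension of $\mathbf i$ has a rate within $b^{-l}/\Lambda$ of $p_{\mathbf i}$.

**Lemma 5.** *There is a scheme of size $O(b^{2K+1})$, with rising shares and one secret bit for each word of length $K$, with the following property. For each $p\in[0,\frac12-\frac\varepsilon2]$, with probability $1-b^{-\omega(1)}$, the hidden space is spanned by unit vectors. These include all $\mathbf i$ with $p\le p_{\mathbf i}-h/2$, and no $\mathbf i$ with $p\ge p_{\mathbf i}+h/2$.*

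*Proof.* We construct schemes $\mathcal S_0,\dots,\mathcal S_K$, where the secret bits of $\mathcal S_l$ are indexed by the words of length $l+1$, in lexicographic order. In $\mathcal S_0$, each secret bit is itself a share.

The scheme $\mathcal S_l$ has one encoder from Lemma 4 for each word $\mathbf i$ of length $l$, with parameters $(B,\tau_{\mathbf i},F)$. This encoder maps the secret bits $(\mathbf i,0),\dots,(\mathbf i,F-1)$ to outputs $y_{\mathbf i,1},\dots,y_{\mathbf i,B}$. For each $c\in[B]$, a separate copy of $\mathcal S_{l-1}$ then encodes the vector $(y_{\mathbf i,c})_{\mathbf i}$. The sizes satisfy $m_0=O(F)$ and $m_l=Bm_{l-1}+O(F^lB)$, so $m_K=O(FB^K)$.

Call a coordinate a *pivot* of a subspace if it is the first nonzero coordinate of some vector in the subspace. We define indicators $Z$ that will, with high probability, mark the non-pivots of the hidden space. In $\mathcal S_0$, let $Z_i=1$ if share $i$ belongs to $R$. In $\mathcal S_l$, let
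$$R_{\mathbf i}=\{c\in[B]:\ Z_{\mathbf i}=1\text{ in copy }c\},$$
and let $N_{\mathbf i}\subseteq\mathbb F_2^F$ be the hidden space of encoder $\mathbf i$ for the set $R_{\mathbf i}$. Set $Z_{(\mathbf i,j)}=1$ if $j$ is not a pivot of $N_{\mathbf i}$.

Write $\alpha_{\mathbf i}(p)=\Pr(Z_{\mathbf i}=1)$. We choose the parameters recursively as
$$\tau_{\mathbf i}=\lfloor B\,\alpha_{\mathbf i}(p_{\mathbf i})\rfloor.$$
The copies have disjoint shares, so $R_{\mathbf i}$ contains each index independently with probability $\alpha_{\mathbf i}(p)$. Hence $\alpha_{(\mathbf i,j)}=\psi\circ\alpha_{\mathbf i}$, where $\psi$ is the probability of an increasing event that holds for heavy sets and fails for light sets. In particular, every $\alpha_{\mathbf i}$ is nondecreasing on $[0,\frac12-\frac\varepsilon2]$.

**Step 1: each level multiplies the slope by $\Theta(b)$.** We claim that if $\mathbf i$ has length $1\le l\le K$ and $|p-p_{\mathbf i}|\le b^{-(l-1)}/\Lambda$, then
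$$\alpha_{\mathbf i}(p)\text{ is bounded away from }0\text{ and }1,\qquad\alpha_{\mathbf i}'(p)=\Theta(b^{l-1}).\tag{4}$$
This also ensures $\tau_{\mathbf i}+F\le B$, so that the encoders exist. For $l=1$, we have $\alpha_{\mathbf i}=\alpha_\uparrow$, and the claim holds.

Assume (4) for $\mathbf i$, and let $|p-p_{(\mathbf i,j)}|\le b^{-l}/\Lambda$. Then $|p-p_{\mathbf i}|\le2b^{-l}/\Lambda$, so $\alpha=\alpha_{\mathbf i}(p)$ satisfies $B\alpha=\tau_{\mathbf i}+o(b)$.

Let $\phi_k$ be the fraction of $k$-element sets in the event that defines $\psi$. These fractions are nondecreasing, and $\phi_0=0$. Thus
$$\psi(\alpha)=\sum_{k=1}^B(\phi_k-\phi_{k-1})\Pr(\mathrm{Bin}(B,\alpha)\ge k).$$
By Lemma 4, the indices $k\in[\tau_{\mathbf i}-\Lambda,\tau_{\mathbf i}+F+\Lambda]$ carry weight $1-o(1)$. They all satisfy $k=B\alpha+o(\sqrt B)$.

For these $k$, the de Moivre-Laplace theorem shows that the tail probability is $\frac12+o(1)$, and that its derivative $B\Pr(\mathrm{Bin}(B-1,\alpha)=k-1)$ is $\Theta(b)$. For every other $k$, this derivative lies between $0$ and $O(b)$. Hence $\psi(\alpha)=\frac12+o(1)$ and $\psi'(\alpha)=\Theta(b)$. The chain rule proves (4) for $(\mathbf i,j)$.

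**Step 2: the encoders are sorted.** Let $\mathbf i$ have length $l$, and suppose that $p\ge p_{\mathbf i}+\Lambda b^{-l}/2$. By (4) and monotonicity,
$$B\alpha_{\mathbf i}(p)\ge\tau_{\mathbf i}+F+\Omega(\Lambda b).$$
By (3), the set $R_{\mathbf i}$ is then heavy except with probability $e^{-\Omega(\Lambda^2)}$. Likewise, if $p\le p_{\mathbf i}-\Lambda b^{-l}/2$, it is light except with this probability.

There are only $b^{O(1)}$ encoders in total, so these statements hold for all of them with probability $1-b^{-\omega(1)}$. Assume this event from now on. At most one word of each length falls under neither case. Hence every copy of $\mathcal S_l$, for $l\geq1$, has a word $\mathbf i^*$ such that all earlier encoders have heavy sets and all later encoders have light sets.

**Step 3: the hidden space is a product.** We show by induction that in every copy of $\mathcal S_l$, the pivots of the hidden space are exactly the coordinates with $Z=0$. This is clear for $l=0$. For $l\ge1$, it follows once we show that the hidden space equals $\prod_{\mathbf i}N_{\mathbf i}$.

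Let $N^{(c)}$ be the hidden space of the $c$-th copy of $\mathcal S_{l-1}$. By induction, $\mathbf i$ is a pivot of $N^{(c)}$ exactly when $c\notin R_{\mathbf i}$. A secret vector $s=(s_{\mathbf i})_{\mathbf i}$ is hidden exactly when some choice of encoder masks gives $(y_{\mathbf i,c})_{\mathbf i}\in N^{(c)}$ for all $c$.

Suppose that such masks exist, and consider the encoders in order up to $\mathbf i^*$. If all encoders before $\mathbf i$ output zero, then $y_{\mathbf i,c}=0$ for $c\in R_{\mathbf i}$, since otherwise $\mathbf i$ would be a pivot of $N^{(c)}$. Thus $s_{\mathbf i}\in N_{\mathbf i}$. If $\mathbf i<\mathbf i^*$, heaviness also forces the entire output of encoder $\mathbf i$ to vanish, so the argument continues. For $\mathbf i>\mathbf i^*$, we have $N_{\mathbf i}=\mathbb F_2^F$. Hence $s$ lies in the product.

Conversely, let $s$ lie in the product. Before $\mathbf i^*$, the secret bits are zero, and we choose zero masks. We process the remaining encoders in order, maintaining vectors $n^{(c)}\in N^{(c)}$ that agree with all outputs chosen so far. Initially, $n^{(c)}=0$.

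At encoder $\mathbf i$, choose the mask so that $y_{\mathbf i,c}=n^{(c)}_{\mathbf i}$ for all $c\in R_{\mathbf i}$. This is possible at $\mathbf i^*$ because $s_{\mathbf i^*}\in N_{\mathbf i^*}$, and afterwards by lightness. For $c\notin R_{\mathbf i}$, correct any disagreement by adding to $n^{(c)}$ a vector of $N^{(c)}$ whose first nonzero coordinate is $\mathbf i$. This preserves all earlier coordinates. In the end, $(y_{\mathbf i,c})_{\mathbf i}=n^{(c)}$ for all $c$, so $s$ is hidden.

Finally, keep the secret bits $(\mathbf i,0)$ of $\mathcal S_K$ and fix the others to zero. By Step 3, the resulting hidden space is spanned by unit vectors. Step 2 gives the stated thresholds. ∎

Reflecting the $p$-axis gives the same statement for falling shares: bit $\mathbf i$ is hidden for $p\ge p_{\mathbf i}+h/2$ and not hidden for $p\le p_{\mathbf i}-h/2$. This version holds for all $p\in[0,1]$, since $\alpha_\downarrow$ is monotone on the whole interval. The same sets of thresholds are available, because each such set is symmetric about its midpoint.

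### D.2 A comb of windows

**Lemma 6.** *For all large $\gamma$, there is a spacing $h$ with $\gamma^{-1/2}\le h=o(\gamma^{\delta-1/2})$, and a scheme of size $\gamma^{1-\Omega(1)}$ with secret bits indexed by $X=h\mathbb Z\cap J$, such that for all $s\in\mathbb F_2^X$ and $p\in[0,1]$:*

- *$v_s(p)\ge1-1/\gamma$ if $p$ is within distance $h$ of the support of $s$;*
- *$v_s(p)\le1/\gamma$ if $p$ has distance at least $3h$ from the support of $s$.*

*Proof.* Choose $K$ with $\frac1{2K+2}<\delta$, and let $b=\lfloor\gamma^{1/(2K+2)}\rfloor$. Then $h=\Lambda b^{-K}$ lies in the stated range.

Consider a grid point $nh$ within $2h$ of $J$, so that $0\le n<b^K$. Round each base-$b$ digit of $n$ down to a multiple of $F$, obtaining $n_0$. Then $nh$ is a threshold of the ladder with $p_\emptyset=n_0h$. Thus $\lceil b/F\rceil^K=O(\Lambda^{2K})$ ladders cover all these grid points.

From separate ladders of this kind, select for each $x\in X$ a rising secret bit with threshold $x-2h$, and a falling secret bit with threshold $x+2h$. Fix all unused bits to zero. This gives a rising scheme and a falling scheme, both indexed by $X$, and we take their AND. Its size is $b^{2K+1+o(1)}=\gamma^{1-\Omega(1)}$.

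With probability $1-b^{-\omega(1)}\geq 1-1/\gamma$, the hidden space of the AND is spanned by unit vectors. These include all $x$ with $|p-x|\ge3h$, and no $x$ with $|p-x|\le h$. For $p\le\frac12-\frac\varepsilon2$, this follows from the two versions of Lemma 5. For larger $p$, the falling scheme alone hides every vector. Both claims follow. ∎

### D.3 Proof of Theorem 3

At the cost of an error $\varepsilon/4$, we may assume that $f\le1-\varepsilon/4$. Choose a constant $k$ such that $\zeta(p)=(1-p^2)^k\le\varepsilon/10$ on $J$. This is the visibility of an AND of $k$ single falling shares. Define
$$\nu(p)=\frac{\log(1-f(p))}{\log(1-\zeta(p))}.$$
On $J$, this function is nonnegative, bounded by a constant integer $n$, and $O(\gamma^{1/2-\delta})$-Lipschitz. Hence it changes by $o(1)$ over a distance of $3h$.

For each $j\in[n]$, take a separate scheme from Lemma 6. Turn it into a one-bit scheme by feeding the bit to all positions $x$ with $\nu(x)\ge j$, and zero to the others. Uniformly on $J$, its visibility $v^{(j)}(p)$ is $1-o(1)$ if $j\le\nu(p)-\frac12$, and $o(1)$ if $j\ge\nu(p)+\frac12$.

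Take the AND of each of these schemes with $k$ new falling shares, and then the OR over all $j$. The resulting visibility $v$ satisfies
$$1-v(p)=\prod_{j=1}^n\left(1-\zeta(p)\,v^{(j)}(p)\right)=(1-\zeta(p))^y+o(1)$$
for some $y\ge0$ with $|y-\nu(p)|\le2$. Since $(1-\zeta)^\nu=1-f$, we get $|v-f|\le2\zeta+o(1)\le\varepsilon/5+o(1)$.

The scheme has size $\gamma^{1-\Omega(1)}$. Lemma 3 therefore realizes it by neighborhoods of size $\gamma$, with a further error of $o(1)$ at every depth $d\ge3$. ∎

### D.4 Proof of Theorem 4

Apply Lemma 3 to the scheme of Lemma 6. The family consists of $G_0$ and the graphs $G_x$ that belong to the unit vectors $x\in X$. At rate $x$, the pair $(G_0,G_x)$ has advantage $1-o(1)$ at depth $3$.

Consider a tuner with $r\le\gamma^{1/2-\delta}$ runs, and let $p_1,\dots,p_r$ be the rates that it selects on input $G_0$. Couple its executions on $G_0$ and $G_x$ using the same internal randomness. While their histories agree, they select the same rate and depth. By Lemma 3, the colors in run $j$ can then be coupled to differ with probability at most $v_x(p_j)$. The advantage of the tuner on this pair is thus at most $\mathbb E\sum_jv_x(p_j)$.

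For every $p$, at most six grid points have distance less than $3h$ from $p$. Hence $\sum_{x\in X}v_x(p)\le6+|X|/\gamma\le7$. Averaged over $x$, the advantage is at most $7r/|X|=O(rh)=o(1)$. ∎

## E Other dropout settings

Appendix A applies unchanged to both settings below. For Theorems 2–4, we only need to recover Lemmas 2 and 3.

**Graphs without features.** Encode the features of the non-root nodes as binary strings of length $\ell=O(\log\gamma)$ that begin with three ones. Let $D=\lceil\log^4\gamma\rceil$. For each $j\in[\ell]$, add a set $H_j$ of $D$ nodes and a set $T_j$ of $(j+3)D$ nodes. Join $H_j$ to $T_j$ and to every old node whose $j$-th bit is $1$. Join $u$ to all new nodes, and erase all features. This adds only polylogarithmically many nodes.

Let $q=1-p\ge\frac12$. By Hoeffding's inequality, with probability $1-o(1)$, the number of survivors in every new set is within $D/10$ of its mean. The nodes of the sets $T_j$ are then exactly those of degree below $2qD$, so they are recognized in round $1$. In round $2$, the number of such neighbors identifies the old nodes, each $H_j$, and $u$. In round $3$, every old node recovers its feature. Three more layers execute the test of Lemma 3.

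For the upper bound, we may restore the features and give each new set its own feature, since this only refines the colors. The new neighbors of an old node depend only on its feature. Hence both the isomorphisms and the replacement argument of Lemma 3 remain valid.

**Zeroed features.** Now suppose that a dropped node stays in the graph with a blank feature. Add three sets of $L$ nodes with three new features. Join the $j$-th set to $u$ and to all rising-switch nodes with feature $j$.

For $p\le\frac12$, these sets and all variable classes each contain a non-blank node, except with probability $O(m)p^L$. After one round, every node of a rising switch then knows its original feature, as well as whether it is blank. For the upper bound, we may give it this information from the start.

Call a rising switch open if some feature is unbalanced, counting non-blank nodes. Parts (i) and (ii) of Lemma 2 follow as before, with $\iota$ the identity. Part (iii) holds because now $\omega=1-\beta^3$. A falling switch is closed when its node is blank, in which case $A_0$ and $A_1$ are identical. Markers and equations are read from non-blank nodes. The proof of Lemma 3 therefore applies with one extra layer.
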